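\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}
\title{Age-Aware Stochastic Hybrid Systems: A Uniform Stability Criterion for Admissible Rates, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stochastic Hybrid Systems (\textbf{SHSs}) whose transition rates are polynomials in the Age of Information (\textbf{AoI}). For systems with several ages, Maatouk, Assaad and Ephremides proved positive recurrence and boundedness of the moments in one model, a single-channel CSMA network. We treat every finite-state age-dependent SHS with \emph{admissible} rates, a class of polynomials that includes all nonnegative affine rates. We prove that such a system is positive recurrent uniformly in its initial state if and only if the exponents of two explicit determinants satisfy a convex hull condition. The condition is decidable and does not involve the coefficients of the rates. It implies exponential age tails and, for irreducible systems, exponential convergence to steady state. We verify it for age-aware CSMA on any conflict graph, with packet losses and age-dependent transmission rates. On a reliable single channel with constant transmission rates and non-constant back-off rates, we find the exact tail exponent of the age. Finally, we show that stability is undecidable if either uniformity or admissibility is dropped.
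\end{abstract}

\section{Introduction}
Monitoring and control applications need recent data. The Age of Information (\textbf{AoI}) \cite{kaul} measures how recent the data are: a monitor whose newest packet has timestamp $U(t)$ has age $t-U(t)$. A standard way to analyze it is to model the network as a Stochastic Hybrid System (\textbf{SHS}), in which a vector of ages grows with time and is reset by the transitions of a discrete state. Yates and Kaul \cite{yateskaul} developed this approach for constant transition rates. In that setting, Yates \cite{yates} showed that a nonnegative solution of the first-moment equations yields all moments and a moment generating function, and Abd-Elmagid and Dhillon \cite{joint} treated joint distributions.

When the rates depend on the ages, the moment equations no longer close. Maatouk, Assaad and Ephremides \cite{source} introduced age-dependent SHSs with polynomial rates, and theirs is the closest work to ours. They proved positive recurrence and Lagrange stability in two cases: one discrete state with one age, and a single-channel Carrier-Sense Multiple Access (\textbf{CSMA}) network with linear back-off rates. For other systems they suggested adapting the proofs case by case. Earlier, DeVille et al.\ \cite{deville} gave sufficient conditions for bounded and for unbounded moments in polynomial SHSs with a scalar continuous state. Later work on age-aware CSMA includes performance guarantees for a slotted protocol \cite{fresh} and approximations for threshold protocols \cite{chen}. We know of no earlier stability criterion for general systems of several interacting ages with age-dependent rates. This raises the question of which of these systems are stable, and whether one can tell from their description. Our contributions are as follows.
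\begin{itemize}
\item For any finite number of discrete states and ages, any reset maps allowed in \cite{source}, and admissible rates (Assumption \ref{adm}), we give a decidable condition that is necessary and sufficient for uniform positive recurrence (Theorem \ref{main}). It is also equivalent to a uniform exponential tail bound and, for irreducible systems, to uniform exponential ergodicity (Theorem \ref{erg}).
\item We verify the condition for CSMA with arbitrary interference constraints, packet losses, and admissible rates that depend on each link's own ages (Theorem \ref{csma}).
\item For the CSMA model of \cite{source}, we strengthen boundedness of the moments to a sharp statement: $\E[e^{\theta x_i(t)}]$ is bounded in $t$ exactly when $\theta$ is less than the smallest transmission rate (Theorem \ref{tail}).
\item We show that the non-uniform notions of stability are undecidable, already for affine rates, and that uniform positive recurrence is undecidable for general cubic rates (Theorem \ref{undec}). These constructions use ages that pause in some discrete states, as the model of \cite{source} permits.
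\end{itemize}
We use the classical spanning-forest formulas for Markov chains \cite{fw,pitman}. The idea of applying them to relative perturbations of chains and of controlled chains comes from \cite{fw,solanvieille,solan}. Counter machines were used to prove undecidability for constrained random walks and queueing networks in \cite{gamarnik,gamarnikkatz}, and for probabilistic models with polynomial weights in \cite{finkel}. Our model has neither integer counters nor exact zero tests, so the encoding is different.

Section \ref{model} describes the model, and Section \ref{prelim} introduces the stability notions and a finite auxiliary chain. Section \ref{general} proves the criterion, Section \ref{seccsma} applies it to CSMA, and Section \ref{limits} presents the undecidability results. Section \ref{concl} concludes.

Vectors and matrices are in boldface, $\|\cdot\|$ is the maximum norm, and $\|X\|_m=(\E|X|^m)^{1/m}$ for a random variable $X$. Inequalities between vectors are coordinatewise. The positive constants $c,C$ may change from line to line.

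\section{Age-Dependent SHSs}\label{model}
\subsection{General Settings}
We use the model of \cite{source}. The state is $Z(t)=(q(t),\bx(t))\in\Q\times[0,\infty)^n$, with $\Q$ finite. Between transitions, $\dot{\bx}=\bb_q\in\{0,1\}^n$. Transition $l\in\{1,\ldots,L\}$ leads from $q_l$ to $q_l'$. While $q(t)=q_l$, it fires at rate $\lambda_l(\bx)$, a nonzero polynomial that is nonnegative on $[0,\infty)^n$. It resets the ages to
\[
\bx'=\bA_l\bx\quad\text{or}\quad\bx'=\bc_l,
\]
where $\bc_l\ge\zero$ and $\bA_l$ is a binary matrix with at most one $1$ per row. We write $\PP_z,\E_z$ when $Z(0)=z$.

Any age can be traced backwards through the copies made by the $\bA_l$ to its \emph{origin}, which is either an initial age or a reset to a constant, possibly zero. Its value is the value at its origin plus the measure of its \emph{growth set}, the set of times at which the traced coordinate was increasing. Let $\bar c$ be the largest entry of the $\bc_l$, or $0$ if there are none. Then
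\begin{equation}\label{growth}
\|\bx(t)\|\le\max\{\|\bx(0)\|,\bar c\}+t.
\end{equation}
The rates are thus bounded on finite time intervals, and $Z$ is a non-explosive strong Markov process \cite{davis}.

We call the SHS \emph{irreducible} if its transition graph on $\Q$ is strongly connected and $\lambda_l(\bb_{q_l})>0$ for every $l$.

\subsection{Admissible Polynomial Rates}
Let $S_l$ be the set of indices of the variables occurring in $\lambda_l$. Let $\Lambda_l$ be the polynomial obtained from $\lambda_l$ by replacing every nonzero coefficient by $1$.

\begin{assumption}[Admissibility]\label{adm}
There is $c>0$ such that, for all $l$ and all $\bx\ge\zero$,
\begin{enumerate}
\item[(A1)] $1+\lambda_l(\bx)\ge c\,\Lambda_l(\one+\bx)$;
\item[(A2)] $\lambda_l(\bx)>0$ if $x_i>0$ for some $i\in S_l$.
\end{enumerate}
\end{assumption}

The reverse bound $1+\lambda_l(\bx)\le C\Lambda_l(\one+\bx)$ always holds. Every affine rate is admissible. So is every sum of univariate polynomials that are positive on $(0,\infty)$, and every positive combination of products $\prod_i(1+x_i)^{m_i}$. The rates $1+x_1x_2$ and $(x_1-1)^2$ are not admissible. Thus the CSMA model of \cite{source} is covered, while its single-state model is covered when the total rate has no positive root.

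By (A1), $\lambda_l(\bx)\to\infty$ as $\max_{i\in S_l}x_i\to\infty$. By (A2) and compactness, for each $\delta>0$ there is then $\eta(\delta)>0$ such that
\begin{equation}\label{eta}
\lambda_l(\bx)\ge\eta(\delta)\quad\text{if }\lambda_l(\zero)>0\text{ or }\max_{i\in S_l}x_i\ge\delta.
\end{equation}

\section{Preliminaries to the Stability Analysis}\label{prelim}
\subsection{Uniform Stability - Fundamentals}
Let $\sigma_B=\inf\{t\ge0:\|\bx(t)\|\le B\}$. The SHS is \emph{Lagrange stable} if $\sup_t\E_z\|\bx(t)\|^m<\infty$ for all $z$ and $m\ge1$. We call it \emph{positive recurrent} if, for some $B$, $\E_z\sigma_B<\infty$ for all $z$. The notion that we characterize is the following stronger one.

\begin{definition}
The SHS is \emph{uniformly positive recurrent} if $\sup_z\E_z\sigma_B<\infty$ for some $B$.
\end{definition}

\begin{lemma}\label{notions}
For any polynomial rates, the following are equivalent.
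\begin{enumerate}
\item[(S1)] The SHS is uniformly positive recurrent.
\item[(S2)] There are $T,C>0$ and $\rho\in(0,1)$ such that $\E_z\|\bx(T)\|\le\rho\|\bx(0)\|+C$ for all $z$.
\item[(S3)] There are $C,\gamma>0$ such that, for all $z$ and $t,r\ge0$,
\[
\PP_z(\|\bx(t)\|>r)\le Ce^{-\gamma\min\{t,r\}}.
\]
\item[(S4)] There are $T,B,p>0$ such that $\PP_z(\|\bx(T)\|\le B)\ge p$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appnotions}.
\end{IEEEproof}

\subsection{The Frozen Chain - Fundamentals}
Over a bounded time, a large age changes only by a bounded factor. We therefore replace each age by a \emph{tag} $v_i\in\{0,1,y_1,\ldots,y_n\}$. The symbols $y_j$ stand for large initial ages. When a polynomial is evaluated at $\bv$, they take numerical values $\by\in[1,\infty)^n$.

\begin{definition}[Frozen Chain]
The frozen chain is the finite continuous-time Markov chain on the pairs $s=(q,\bv)$ with the following moves.
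\begin{itemize}
\item If $q=q_l$, transition $l$ fires at rate $\Lambda_l(\bv)$. It sets $q$ to $q_l'$, and sets $\bv$ to $\bA_l\bv$ or to the indicator vector of the positive entries of $\bc_l$.
\item At rate $1$, a \emph{tick} changes to $1$ every tag $v_i=0$ with $b_q^i=1$.
\end{itemize}
A state is \emph{stale} if some tag is a symbol $y_j$, and \emph{fresh} otherwise.
\end{definition}

The fresh states form a closed set. Let $\tau$ be its entrance time and put $u_s(\by)=\E_s[e^{-\tau}]$. Let $g(s,s')$ be the jump rates, $N$ the number of stale states, and $\bG(\by)$ the $N\times N$ submatrix of the generator indexed by the stale states. Define the polynomials
\[
D_0(\by)=\det(-\bG(\by)),\quad D_1(\by)=\det(\mathbf I_N-\bG(\by)).
\]

\begin{definition}[Exponent Condition]
The exponent condition holds if every exponent vector of $D_1$ is coordinatewise at most some convex combination of exponent vectors of $D_0$. It fails if $D_0\equiv0$.
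\end{definition}

This can be checked by expanding two determinants and solving finitely many linear programs.

We recall the forest formulas \cite[Theorems 1.2 and 4.1, eq.~(1.9)]{pitman}. Merge the fresh states into one vertex $F$. Add a vertex $\dagger$, reached at rate $1$ from every stale state, so that $u_s$ is the probability of reaching $F$ before $\dagger$. A \emph{forest} chooses one outgoing edge at each stale state without creating a cycle. Its weight is the product of its $N$ rates. Then:
\begin{itemize}
\item $D_1$ is the total weight of all forests;
\item $D_0$ is the weight of the forests with no edge into $\dagger$;
\item $u_sD_1$ is the weight of the forests in which $s$ leads to $F$.
\end{itemize}
In particular, $D_0$ and $D_1$ have nonnegative coefficients.

\begin{lemma}\label{det}
The exponent condition holds if and only if $\inf_{s,\,\by\ge\one}u_s(\by)>0$.
\end{lemma}
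\begin{IEEEproof}
We show that both are equivalent to
\begin{equation}\label{ratio}
D_1\le CD_0\quad\text{on }[1,\infty)^n.
\end{equation}
The exponent condition gives \eqref{ratio} by the weighted arithmetic--geometric mean inequality. If it fails, separation gives $\boldsymbol w\ge\zero$ and an exponent $\boldsymbol m$ of $D_1$ with $\boldsymbol w\cdot\boldsymbol m>\boldsymbol w\cdot\boldsymbol m'$ for all exponents $\boldsymbol m'$ of $D_0$. Then \eqref{ratio} fails along $y_j=r^{w_j}$, $r\to\infty$.

The forest formulas give $u_s\ge D_0/D_1$, so \eqref{ratio} bounds $u_s$ from below. Conversely, suppose $u_s\ge p$ for all $s$, and put $T=\log(2/p)$. Then $\PP_s(\tau\le T)\ge p/2$, so the row sums of $e^{T\bG}$ are at most $1-p/2$. Each eigenvalue $\nu$ of $-\bG$ therefore has real part at least $p/(2T)$. Hence $D_1/D_0=\prod_\nu(1+1/\nu)\le(1+2T/p)^N$.
\end{IEEEproof}

The next lemma is a continuous-time form of the perturbation bounds in \cite{solan}. We include a proof.

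\begin{lemma}\label{compare}
Consider a process on the states of the frozen chain whose jump intensities, possibly random and history-dependent, stay in $[g(s,s')/K,Kg(s,s')]$. Started at $s$, it satisfies
\[
K^{-2N}u_s\le\E[e^{-\tau}]\le K^{2N}u_s.
\]
\end{lemma}
\begin{IEEEproof}
For a constant array of rates $r$ in these intervals, let $u^r$ be the analogue of $u$. The forest formulas give the stated bounds for $u^r_s$. By compactness, choose $r$ to minimize $\sum_su^r_s$. We claim that for every allowed $r'$ and every stale $s$,
\[
\sum_{s'}r'(s,s')(u^r_{s'}-u^r_s)\ge u^r_s.
\]
Otherwise, replace row $s$ of $r$ by that of $r'$, obtaining $r''$ with matrix $\bG''$. Then $(\mathbf I_N-\bG'')(u^r-u^{r''})$ is a positive multiple of the $s$-th unit vector. The inverse of $\mathbf I_N-\bG''$ is nonnegative with positive diagonal, which contradicts minimality.

By the claim, $e^{-(t\wedge\tau)}u^r_{s(t\wedge\tau)}$ is a bounded submartingale for the given process $s(t)$. Letting $t\to\infty$ gives $\E[e^{-\tau}]\ge u_s^r$. A maximizing $r$ gives the upper bound in the same way.
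\end{IEEEproof}

\section{General Systems with Multiple Age Processes}\label{general}
Assumption \ref{adm} is in force throughout this section.

\subsection{Comparison with the Frozen Chain}
We attach tags to the SHS and update them as in the frozen chain, using the transitions of the SHS and independent Poisson ticks of rate $1$. As before, $\tau$ is the first time at which the tags are fresh. It is determined by the transitions alone. For $\beta\ge1$, we call the initial data \emph{$\beta$-compatible} if
\[
x_i(0)=\beta v_i(0)\ \text{ when }v_i(0)\ne0,\quad x_i(0)<1\ \text{ otherwise}.
\]

Call $l$ \emph{enabled} if $\lambda_l(\zero)>0$ or $v_i\ne0$ for some $i\in S_l$. If $l$ is not enabled, then $\Lambda_l(\bv)=0$. If it is, then \eqref{eta} gives $C\Lambda_l(\bv)\ge\lambda_l(\bv)\ge c(1+\lambda_l(\bv))$, and (A1) gives
\begin{equation}\label{enabled}
c\,\Lambda_l(\one+\bv)\le\Lambda_l(\bv)\le\Lambda_l(\one+\bv).
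\end{equation}

Lemma \ref{compare} does not apply directly to the SHS, because fast transitions can keep an age near zero and so make a rate such as $ax_i$ arbitrarily small. We pass through the \emph{gated system}, with law $\widetilde\PP$, in which $l$ has rate $1+\lambda_l(\bx)$ when it is enabled and rate $0$ otherwise.

\begin{proposition}\label{gate}
For $T,p>0$ and $\beta\ge1$, there is $p'>0$ such that, for all $\by$ and all $\beta$-compatible initial data:
\begin{enumerate}
\item[(a)] $\widetilde\PP(\tau\le T)\ge p$ implies $\PP(\tau\le T)\ge p'$;
\item[(b)] if $\bx(0)=\beta\bv(0)$, then $\PP(\tau\le T)\ge p$ implies $\widetilde\PP(\tau\le T)\ge p'$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{appgate}.
\end{IEEEproof}

\subsection{Positive Recurrence and Lagrange Stability}
We can now prove our main result.

\begin{theorem}\label{main}
An SHS with admissible rates has the equivalent properties (S1)--(S4) if and only if it satisfies the exponent condition. For admissible rates, these properties are therefore decidable, and depend on the rates only through the monomials that occur in them.
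\end{theorem}
\begin{IEEEproof}
Take $\beta$-compatible initial data, and let $s=(q(0),\bv(0))$. Up to time $T$, an age with tag $y_j$ lies in $[\beta y_j,\beta y_j+T]$, and an age with tag $0$ or $1$ is at most $\beta+\bar c+T$. Hence
\[
(1+v_i)/2\le1+x_i\le C_\beta(1+T)(1+v_i).
\]
Let $d$ be the largest degree of a rate. By (A1), its reverse bound and \eqref{enabled}, the gated rates on $[0,T]$ are within a factor $K_T=C'_\beta(1+T)^d$ of the rates $\Lambda_l(\bv)$. Continue the tag process after time $T$ as the frozen chain. Lemma \ref{compare} then gives
\begin{equation}\label{sandwich}
K_T^{-2N}u_s-e^{-T}\le\widetilde\PP(\tau\le T)\le e^TK_T^{2N}u_s.
\end{equation}

\emph{Sufficiency.} Given any initial state, assign the tag $y_i$, with value $x_i(0)$, to each age $x_i(0)\ge1$, and the tag $0$ to the others. These data are $1$-compatible. By Lemma \ref{det}, $u_s\ge c$ uniformly. Since $K_T$ is polynomial in $T$, we can fix $T$ with $cK_T^{-2N}>e^{-T}$. By \eqref{sandwich} and Proposition \ref{gate}(a), $\PP(\tau\le T)$ is bounded below uniformly in the initial state. On this event $\|\bx(T)\|\le1+\bar c+T$, which proves (S4).

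\emph{Necessity.} Assume (S4) and put $\beta=B+1$. Given $s=(q,\bv)$ and $\by$, start the SHS at $(q,\beta\bv)$. If $\tau>T$, then $\|\bx(T)\|\ge\beta>B$. Thus $\PP(\tau\le T)\ge p$. Proposition \ref{gate}(b) and \eqref{sandwich} give $u_s(\by)\ge p'e^{-T}K_T^{-2N}$, and Lemma \ref{det} finishes the proof.
\end{IEEEproof}

\noindent\textbf{Illustrative Example.} Take one age that always grows, and $\Q=\{0,1\}$. In state $0$, the age is reset to zero at rate $a_1x^{\alpha}$, and the system moves to state $1$ at rate $a_2x^{\alpha'}$. It returns at rate $a_3$. Then
\[
-\bG=\begin{bmatrix}y^\alpha+y^{\alpha'}&-y^{\alpha'}\\-1&1\end{bmatrix},
\]
so $D_0=y^\alpha$ and $D_1=2+2y^\alpha+y^{\alpha'}$. For all $a_1,a_2,a_3>0$, the system is uniformly positive recurrent exactly when $\alpha'\le\alpha$.

\subsection{Ergodicity and Convergence of the Moments}
\begin{theorem}\label{erg}
An irreducible SHS with admissible rates satisfies the exponent condition if and only if it has a stationary distribution $\pi$ such that, for some $C,\gamma'>0$ and all $t\ge0$,
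\begin{equation}\label{tv}
\sup_z\|\PP_z(Z(t)\in\cdot)-\pi\|_{\rm TV}\le Ce^{-\gamma't}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{apperg}.
\end{IEEEproof}

\begin{corollary}\label{moments}
Suppose that the rates are admissible and the exponent condition holds. With $\gamma$ as in (S3) and $0<\theta<\gamma$,
\begin{equation}\label{mgf}
\E_z[e^{\theta\|\bx(t)\|}]\le C_\theta\big(1+e^{\theta\|\bx(0)\|-(\gamma-\theta)t}\big).
\end{equation}
In particular, the SHS is Lagrange stable. If it is also irreducible, every moment $\E_z[\bx^{\boldsymbol m}(t);q(t)=\bar q]$ converges exponentially fast to its finite value under $\pi$. In that case the entrance time of any set $U$ with $\pi(U)>0$ has an exponential tail, uniformly in $z$.
\end{corollary}
\begin{IEEEproof}
For \eqref{mgf}, integrate (S3) against $\theta e^{\theta r}dr$ up to the bound \eqref{growth}. By \eqref{tv}, $\pi$ also has an exponential moment. For a function $f$ and probability measures $\mu,\pi$, the Cauchy--Schwarz inequality gives
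\[
|\mu(f)-\pi(f)|^2\le2\big(\mu(f^2)+\pi(f^2)\big)\|\mu-\pi\|_{\rm TV},
\]
which proves the convergence. Finally, \eqref{tv} gives $T$ with $\PP_z(Z(T)\in U)\ge\pi(U)/2$ for all $z$, and we iterate this bound.
\end{IEEEproof}

\section{Age-Aware CSMA}\label{seccsma}
\subsection{Environment Description}
There are $k$ links and $n=2k$ ages. The discrete state is the set of active links. It ranges over a family $\Q$ that contains all singletons and is closed under taking subsets, such as the independent sets of a conflict graph. The monitor age $x_i$ always grows, and the packet age $x_{k+i}$ grows while $i\in q$.
\begin{itemize}
\item If $i\notin q$ and $q\cup\{i\}\in\Q$, link $i$ starts a transmission at rate $R_i(x_i)$ and sets $x_{k+i}=0$.
\item An active link $i$ finishes at rate $H_i(x_i,x_{k+i})$. With probability $p_i\in(0,1]$ the packet is delivered, and $x_i$ takes the value $x_{k+i}$. In both cases $x_{k+i}$ is then set to $0$.
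\end{itemize}
The model of \cite{source} is the case of at most one active link, $R_i=a_ix_i$, constant $H_i$, and $p_i=1$.

\subsection{Positive Recurrence and Lagrange Stability}
\begin{theorem}\label{csma}
If all $R_i$ and $H_i$ are admissible, this SHS is irreducible and satisfies the exponent condition. Hence (S1)--(S4), \eqref{tv} and all conclusions of Corollary \ref{moments} hold.
\end{theorem}
\begin{IEEEproof}
Every state communicates with $\emptyset$, and every rate depends only on ages that grow in its source state. By (A2), the SHS is irreducible.

In the frozen chain, call a link stale if one of its two tags is a symbol $y_j$. Other links never become stale, and their rates are bounded independently of $\by$. Call a start or a delivery by a stale link a \emph{good move}. From a stale state, construct a path by applying the first of the following rules that is possible.
\begin{enumerate}
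\item Take a good move of largest rate, if that rate is positive.
\item Take a tick, if it changes the state.
\item Let an active link deliver its packet.
\end{enumerate}
If the first two rules do not apply, then $\bv\ge\bb_q$, so all transitions out of $q$ have positive rate. Every stale link is then inactive and blocked. Thus $q\ne\emptyset$, and the third rule applies.

Each chosen step has rate at least $1$. A loss has the same frozen rate as the corresponding delivery, so the chosen step is also at least as fast as every transition of a stale link. Its rate is therefore at least $c$ times the total rate out of the state, including the rate to $\dagger$, where $c$ does not depend on $\by$.

A link stops being stale after at most three good moves: a delivery, a start and a delivery. At most $2k+1$ consecutive steps are not good moves. The path thus reaches a fresh state within $3k(2k+2)$ steps. This gives $u_s(\by)\ge c^{3k(2k+2)}$, and Lemma \ref{det} applies.
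\end{IEEEproof}

\subsection{The Exact Tail Exponent on a Single Channel}
\begin{theorem}\label{tail}
Suppose that at most one link can be active, all $p_j=1$, all $H_j$ are constant, and all $R_j$ are admissible and non-constant. Put $H_*=\min_jH_j$. Then, for every link $i$ and every initial state $z$,
\[
\sup_{t\ge0}\E_z[e^{\theta x_i(t)}]<\infty\iff\theta<H_*.
\]
Moreover, $\lim_{r\to\infty}r^{-1}\log\pi(x_i>r)=-H_*$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{apptail}.
\end{IEEEproof}
Thus the exponent is that of one long transmission by the slowest link. It does not depend on the back-off parameters.

\section{Limits of Stability Criteria}\label{limits}
Theorem \ref{main} concerns uniform stability and admissible rates. The next result shows that no decidable criterion exists if either restriction is removed.

\begin{theorem}\label{undec}
\begin{enumerate}
\item[(a)] Lagrange stability and positive recurrence are both undecidable for SHSs with seven ages in which every rate is $1$ or of the form $1+x_i$.
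\item[(b)] Uniform positive recurrence is undecidable for SHSs with eight ages whose rates have degree at most three, nonnegative integer coefficients, and positive constant terms.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appundec}.
\end{IEEEproof}

\section{Conclusion}\label{concl}
For admissible rates, uniform stability of an age-dependent SHS is determined by the exponents of two determinants. This criterion extends the stability results of \cite{source} to CSMA under general interference, with exponential tails and exponential convergence. For the original CSMA model we also found the exact tail exponent. No decidable criterion covers non-uniform stability or all polynomial rates. Our undecidability proof stores values in paused ages, and it leaves open the case in which all ages always grow.

\appendices
\section{Proof of Lemma \ref{notions}}\label{appnotions}
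Markov's inequality and \eqref{growth} show that (S1) implies (S4).

Assume (S4), with $B\ge\bar c$ without loss of generality. The probability that $\|\bx\|>B$ at all the times $T,2T,\ldots,jT$ is at most $(1-p)^j$. This gives (S1). With \eqref{growth}, it also gives
\[
\PP_z(\|\bx(h)\|>B+h)\le(1-p)^{\lfloor h/T\rfloor},\quad h\ge0.
\]
For $r\ge B$, apply this from time $t-h$ with $h=\min\{t,r-B\}$. Enlarging $C$ to cover $r<B$ yields (S3).

Integrating (S3) up to the bound \eqref{growth} gives
\[
\E_z\|\bx(T)\|\le C/\gamma+Ce^{-\gamma T}(\|\bx(0)\|+\bar c),
\]
which is (S2) for large $T$.

Finally, assume (S2) and fix $\rho'\in(\rho,1)$. Choose $B>\bar c+nT$ with $(1-\rho')B>nT$ and $C/B\le(\rho'-\rho)/2$. If $\|\bx(0)\|>B$, Markov's inequality shows that $\|\bx(T)\|\le\rho'\|\bx(0)\|$ with probability at least $p=(\rho'-\rho)/(2\rho')$. So, with probability at least $p^n$, this contraction occurs in each of the first $n$ periods of length $T$ that begins with norm above $B$.

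On that event, the $n+1$ numbers $\|\bx(jT)\|$, $0\le j\le n$, cannot all exceed $B$. If they did, they would be more than $nT$ apart. Yet each would have an initial age as its origin, and would lie in one of the $n$ intervals $[x_i(0),x_i(0)+nT]$. Hence $\PP_z(\sigma_B\le nT)\ge p^n$, and \eqref{growth} gives (S4).

\section{Proof of Proposition \ref{gate}}\label{appgate}
\emph{Change of measure.} Let $\overline\PP$ be the law of the tagged system with rates $1+\lambda_l$. Under $\overline\PP$, the ticks are independent of the transitions. Let $l_1,l_2,\ldots$ be the transitions in $[0,T]$, at times $t_1,t_2,\ldots$, and put $\lambda^{(j)}=\lambda_{l_j}(\bx(t_j-))$. Define
\begin{align*}
W&=\prod_j\frac{\lambda^{(j)}}{1+\lambda^{(j)}},\qquad J=\sum_j\frac1{1+\lambda^{(j)}},\\
\widetilde W&=\overline\PP\big(\text{each $l_j$ is enabled at $t_j-$}\bigm|\text{transitions}\big).
\end{align*}
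The compensation formula gives $\overline\E J\le LT$.

The likelihood ratio of two point processes with bounded intensities is the product of the intensity ratios at the jumps, times the exponential of minus the integrated difference of the total intensities \cite[Ch.~VI]{bremaud}. An age with tag $0$ is at most $1+T$. So there is $C_1\ge1$, depending only on $T$ and the SHS, with $1+\lambda_l\le C_1$ whenever $l$ is not enabled. For both $\PP$ and $\widetilde\PP$, the exponential factor relative to $\overline\PP$ therefore lies in $[1,C_2]$, where $C_2=e^{C_1LT}$. The event $A=\{\tau\le T\}$ is determined by the transitions, so
\begin{equation}\label{lr}
\begin{aligned}
\overline\E[W;A]&\le\PP(A)\le C_2\overline\E[W;A],\\
\overline\E[\widetilde W;A]&\le\widetilde\PP(A)\le C_2\overline\E[\widetilde W;A].
\end{aligned}
\end{equation}

\emph{When the weights are small.} Let $\delta\in(0,1)$ be less than every positive entry of the $\bc_l$. Let $E_\delta$ be the event that, for every $j$, either $\lambda_{l_j}(\zero)>0$ or $x_i(t_j-)\ge\delta$ for some $i\in S_{l_j}$.

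Outside $E_\delta$, consider a jump $j$ at which this fails. Then
\[
W\le\omega(\delta):=\max_{l:\lambda_l(\zero)=0}\ \sup_{\|\bx\|\le\delta}\lambda_l(\bx),
\]
and $\omega(\delta)\to0$ as $\delta\to0$. Each age $x_i(t_j-)$ with $i\in S_{l_j}$ has an origin of value less than $\delta$, hence of tag $0$, and a growth set of measure less than $\delta$. Its tag is nonzero only if that set contains a tick. Thus $\widetilde W\le n\delta$.

Put $p_1=p/C_2$ and $M=4LT/p_1$, and fix $\delta$ with $\omega(\delta),n\delta\le p_1/4$. Both weights are at most $1$. Under the hypothesis of either (a) or (b), \eqref{lr} and Markov's inequality give
\begin{equation}\label{good}
\overline\PP(A\cap E_\delta\cap\{J\le M\})\ge p_1/2.
\end{equation}

\emph{Part (a).} On the event in \eqref{good}, all $\lambda^{(j)}\ge\eta(\delta)$. Hence
\[
W\ge\exp\Big(-\sum_j1/\lambda^{(j)}\Big)\ge e^{-(1+1/\eta(\delta))M},
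\]
and \eqref{lr} proves (a).

\emph{Part (b).} On the same event, at most $m=\lceil C_1M\rceil$ jumps have both $\lambda_{l_j}(\zero)=0$ and $1+\lambda^{(j)}\le C_1$. All other jumps are enabled wherever the ticks fall. For each of these exceptional jumps, choose $i\in S_{l_j}$ with $x_i(t_j-)\ge\delta$. If its origin has a nonzero tag, the jump is enabled. Otherwise its origin has value $0$, because $\bx(0)=\beta\bv(0)$. Its growth set then has measure at least $\delta$, and a tick in that set enables the jump.

From these at most $m$ sets, choose disjoint subsets of measure $\delta/m$ each. It follows that $\widetilde W\ge(1-e^{-\delta/m})^m$, and \eqref{lr} proves (b).

\section{Proof of Theorem \ref{erg}}\label{apperg}
If \eqref{tv} holds, then (S4) holds for large $B$ and $T$, and Theorem \ref{main} gives the exponent condition.

Conversely, assume that condition and fix $q_*\in\Q$. By Lemma \ref{det}, the frozen chain can reach a fresh state from $(q_*,(y_1,\ldots,y_n))$. So there is a path $\Gamma$ of $m$ transitions from $q_*$ after which every age has its origin at a reset in $\Gamma$.

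Take $T,B,p$ from (S4), and start at $z=(q,\bx)$ with $\|\bx\|\le B$. Choose a path from $q$ to $q_*$ of length at most $|\Q|$. Consider the trajectories that follow this path, with its $j$-th jump in $[2j-1,2j]$, then follow $\Gamma$, with its $j$-th jump in $2|\Q|+[2j-1,2j]$, and make no other jump before $T'=2|\Q|+2m$.

Each jump is preceded by a holding time of at least $1$. By irreducibility and \eqref{eta}, its rate is at least $\eta(1)$. The total rate is bounded on $[0,T']$ by \eqref{growth}. The joint density of these jump times is therefore bounded below, uniformly in such $z$.

On these trajectories, $Z(T')$ is a fixed function of the jump times of $\Gamma$. Let $\mu$ be its law when those times are independent and uniform on their intervals. Then $\PP_z(Z(T')\in\cdot)\ge c\mu$. With (S4), we obtain $\PP_z(Z(T+T')\in\cdot)\ge cp\mu$ for all $z$.

By Doeblin's theorem \cite[Ch.~16]{mt}, the chain sampled at multiples of $T+T'$ has a unique invariant law $\pi$, and after $j$ steps it is within $(1-cp)^j$ of $\pi$ in total variation. The kernels of $Z$ commute, so uniqueness makes $\pi$ stationary for $Z$. The distance to $\pi$ is nonincreasing in time, which gives \eqref{tv}.

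\section{Proof of Theorem \ref{tail}}\label{apptail}
\emph{Lower bound.} Choose $j$ with $H_j=H_*$. Irreducibility gives $\pi(q=\{j\})>0$. From such a state, no transition occurs for $r$ time units with probability $e^{-H_*r}$. By stationarity,
\[
\pi(x_i\ge r)\ge\pi(q=\{j\})e^{-H_*r}.
\]
Thus $\pi(e^{H_*x_i})=\infty$. By \eqref{tv} and truncation, $\E_z[e^{\theta x_i(t)}]\to\infty$ for $\theta\ge H_*$.

\emph{Upper bound.} Let $t_0=0$, and let $t_1<t_2<\cdots$ be the starting times of the subsequent transmissions. Let $\nu$ be the index of the first one made by link $i$. All estimates below are uniform in $z$.

Each increment $t_{j+1}-t_j$ consists of at most one transmission and one idle period. After $h$ time units of idleness, (A1) bounds the total back-off rate below by $c(1+h)-1$. Idle periods thus have uniformly bounded conditional exponential moments of every order. Consequently, for $0<\theta<H_*$ and $\kappa>0$,
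\begin{equation}\label{times}
\E_z[e^{\theta t_m}]\le C_\theta^m,\quad
\E_z[e^{-\kappa t_{m+1}}]\le\Big(\frac{\max_jH_j}{\kappa}\Big)^m.
\end{equation}
Fix $\epsilon>0$. By \eqref{times} and Markov's inequality, there are $B,\delta>0$ such that, with probability at least $1-2\epsilon^m$,
\begin{equation}\label{typical}
t_{2m}\le Bm\quad\text{and}\quad t_{m+1}\ge\delta m.
\end{equation}
For the second inequality, take $\kappa$ large and $\delta=1/\kappa$.

Suppose that \eqref{typical} holds and $\nu>2m$. Then $x_i(t_j)\ge t_j\ge\delta m$ for $m<j\le2m$. At any start other than its first, a link's monitor age equals the time since its previous start. These ages sum to at most $kBm$ over the first $2m$ starts. Hence at least $m/2-k$ indices $j\in(m,2m]$ have the following property: a link of age at most $2kB$ starts at $t_j$, while $x_i(t_j)\ge\delta m$.

Given the past and $t_j$, the starting link is chosen in proportion to the back-off rates. As $R_i$ is non-constant, (A1) bounds the conditional probability of this property by $C/m$ for large $m$. A union bound over the sets of indices gives, for large $m$,
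\[
\PP_z(\nu>2m)\le2\epsilon^m+2^m(C/m)^{m/2-k}.
\]
Since $\epsilon$ is arbitrary, the tail of $\nu$ decays faster than every geometric sequence.

For $0<\theta<H_*$, choose $a>1$ with $a\theta<H_*$. H\"older's inequality gives
\[
\E_z[e^{\theta t_{\nu+1}}]\le\sum_{m\ge1}C_{a\theta}^{(m+1)/a}\,\PP_z(\nu\ge m)^{1-1/a}\le C.
\]
By time $t_{\nu+1}$, link $i$ has delivered a packet generated after time $0$. So $x_i(h)\le h$ for $h\ge t_{\nu+1}$, and $\PP_z(x_i(h)>h)\le Ce^{-\theta h}$ for all $h$. Apply this from time $t-h$ with $h=\min\{t,r\}$ to get
\[
\PP_z(x_i(t)>r)\le Ce^{-\theta\min\{t,r\}}.
\]
This holds for every $\theta\in(0,H_*)$. Integrating as in Corollary \ref{moments} bounds all exponential moments of order less than $H_*$. Letting $t\to\infty$ gives the upper bound on the stationary tail.

\section{Proof of Theorem \ref{undec}}\label{appundec}
A two-counter machine has finitely many instructions. Each one increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. It is undecidable whether such a machine halts from zero counters \cite{minsky}. Given a machine, we build an SHS with ages $R,h,w,a_1,a_2,d_1,d_2$. If the machine halts, then $\|\bx(t)\|\to\infty$ almost surely from every initial state. Otherwise, the SHS is Lagrange stable and positive recurrent.

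\subsection{Basic Operations}
Each of the following operations is implemented by one discrete state.
\begin{itemize}
\item \emph{Assign:} no age grows, and a transition of rate $1$ copies ages or sets them to zero.
\item \emph{Grow $u$:} only the age $u$ grows, until a transition of rate $1$ fires.
\item \emph{Choose with odds $f:f'$:} no age grows, and two transitions of rates $f$ and $f'$ compete.
\end{itemize}
The routine $\mathrm{Root}(u)$ first sets $w=0$. It then repeatedly grows $w$, stopping after each growth with odds $(1+w):(1+u)$. Finally it sets $u=w$.

Condition on the past, and let $U=1+u$ at entry. The successive values of $w$ form a Poisson process, and the stopping rule thins it. Hence the final $w$ satisfies
\[
\PP(w>t)=\exp\Big(-\int_0^t\frac{1+r}{1+r+U}\,dr\Big).
\]
The integrand is at most $(1+r)/U$, and is at least $1/(2\sqrt U)$ for $r\ge\sqrt U$. Thus, for $a>0$,
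\begin{gather*}
\PP(1+w\le a\sqrt U)\le a^2/2,\\
\PP(1+w>(2+a)\sqrt U)\le e^{-a/2}.
\end{gather*}
Write $\hat u=\log(1+u)$. For every $m\ge1$, these bounds give
\begin{equation}\label{root}
\|\hat u_{\rm new}-\hat u/2\|_2\le C,\quad\|1+u_{\rm new}\|_m\le C_m\sqrt U.
\end{equation}
Given the final $w$, the number of unsuccessful iterations is Poisson with mean at most $w$. Each assignment or choice lasts an exponential time of mean at most $1$. So the duration of the routine also has $L^m$ norm at most $C_m\sqrt U$.

\subsection{The Construction}
The SHS works in \emph{rounds}. A round begins by copying $R$ into $h,a_1,a_2,d_1,d_2$ and applying Root once to each of $d_1,d_2$. It then simulates the machine from its first instruction. One step of the simulation is as follows.
\begin{enumerate}
\item Apply Root three times to $h$.
\item Abort with odds $1:(1+h)$. If the round continues, abort with odds $1:(1+R)$.
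\item Execute the instruction. To increment counter $i$, apply Root twice to $a_i$. To decrement it, apply Root twice to $d_i$. A test answers ``zero'' with odds $(1+a_i):(1+d_i)$. The halting instruction \emph{accepts} the round.
\end{enumerate}
An abort sets all ages to zero and enters a state $q_0$. No age grows in $q_0$, and a new round starts from it at rate $1$.

After acceptance, the SHS sets $w=R$. It repeatedly grows $R$, stopping after each growth with odds $1:(1+w)$, and then starts a new round. The amount added is exponential with mean $2+w$. Acceptance therefore multiplies $2+R$ by $1+X$, where $X$ is an independent exponential variable of mean $1$.

All rates are $1$ or of the form $1+x_i$. We next bound the duration of a round. By \eqref{root}, applying Root increases the conditional expectation of $(1+u)^m$ by at most a constant, since $C_m^mU^{m/2}\le U^m+C_m^{2m}$. Hence the duration of step $j$, taken to be zero if that step is not reached, has $L^m$ norm at most $C_m(1+R+j)$. Step $j$ is reached with probability at most $e^{-(j-1)/(2+R)}$. The initialization and the growth of $R$ take a time of $L^m$ norm at most $C_m(2+R)$. The Cauchy--Schwarz and Minkowski inequalities give
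\begin{equation}\label{round}
\|\text{duration of a round}\|_m\le C_m(2+R)^2.
\end{equation}
From an arbitrary initial state, the same estimates show that the remaining duration of the current round, and the value of $R$ at its end, have all moments.

\subsection{The Probability of Acceptance}
Let $\alpha(R)$ be the probability that a round is accepted, and put $\ell=\log(1+R)$, which we assume to be large. Consider the \emph{ideal run}, which draws all choices but ignores aborts and always follows the correct branch of each test. It agrees with the actual run until the first abort or wrong answer.

By \eqref{root}, an age that has undergone $j$ applications of Root in the ideal run satisfies $\|\hat u-2^{-j}\ell\|_2\le2C$. Consider a test of counter $i$ at step $j$, after $I$ increments and $D$ decrements, where $D\le I<j$. The difference $\Delta=\hat a_i-\hat d_i$ is within a constant, in $L^2$, of
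\[
(4^{-I}-4^{-D}/2)\ell.
\]
This number is positive if $I=D$ and negative if $I>D$. Its absolute value is at least $4^{-j}\ell$. The test answers ``zero'' with probability $1/(1+e^{-\Delta})$, so Chebyshev's inequality gives
\begin{equation}\label{wrong}
\PP(\text{wrong answer at step }j)\le C\,16^j/\ell^2.
\end{equation}
Also, the value $h_j$ used in the abort test of step $j$ satisfies
\begin{equation}\label{timer}
\|\hat h_j-8^{-j}\ell\|_2\le C.
\end{equation}

Suppose that the machine halts. The ideal run then has a fixed number of steps. By \eqref{timer} and Chebyshev's inequality, each has abort probability $O(\ell^{-2})$. With \eqref{wrong}, this gives
\begin{equation}\label{halts}
1-\alpha(R)\le C/\ell^2,
\end{equation}
where $C$ depends on the machine. Moreover, $\alpha(R)>0$ for all $R\ge0$, since all rates are positive.

Suppose that the machine does not halt. Fix $m\ge1$ and $\epsilon>0$, and put $j_0=\lceil\log_8\ell\rceil$. By \eqref{wrong}, the probability of a wrong answer in the first $j_0+m$ steps is at most $C_m\ell^{-2/3}$. By \eqref{timer}, $\E\hat h_j\le C$ for $j>j_0$. So, with probability at least $1-\epsilon$, at least half of the steps $j_0+1,\ldots,j_0+m$ have $\hat h_j\le2C/\epsilon$. Given the sequence $(h_j)$, the first abort tests of these steps are independent, and each aborts with probability at least some $c_\epsilon>0$. Acceptance requires a wrong answer in the first $j_0+m$ steps or survival of all of them. Therefore
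\[
\alpha(R)\le C_m\ell^{-2/3}+\epsilon+(1-c_\epsilon)^{m/2}.
\]
Letting $R\to\infty$, then $m\to\infty$, and then $\epsilon\to0$, we obtain
\begin{equation}\label{nohalt}
\lim_{R\to\infty}\alpha(R)=0.
\end{equation}

\subsection{Proof of Part (a)}
Start a round with $R=R_0$. Until the next abort, round $j\ge0$ uses the value $R_j$ given by
\[
2+R_j=(2+R_0)\prod_{i=1}^j(1+X_i),
\]
with independent unit exponentials $X_i$. Given these variables, round $j$ is reached with probability $\prod_{i<j}\alpha(R_i)$.

\emph{The machine halts.} By the law of large numbers, $\log(2+R_j)$ grows linearly. By \eqref{halts}, $\prod_j\alpha(R_j)>0$ almost surely. Each abort is thus the last one with a fixed positive probability, so the number of aborts has a geometric tail. After the last abort, or from the start if there is none, $R$ tends to infinity. Hence $\|\bx(t)\|\to\infty$ almost surely from every initial state. Fatou's lemma rules out Lagrange stability. Positive recurrence would force visits to a bounded set at arbitrarily late times, so it also fails.

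\emph{The machine does not halt.} Let $E_j$ be the event that round $j$ is reached. Given $\epsilon\in(0,1)$, use \eqref{nohalt} to choose $r$ with $\alpha\le\epsilon$ on $[r,\infty)$. As $R_j$ increases with $j$, for every $\kappa>0$,
\begin{align*}
\PP(E_j)&\le\PP(R_{\lfloor j/2\rfloor}<r)+\epsilon^{j/2}\\
&\le(2+r)^\kappa\big(\E(1+X_1)^{-\kappa}\big)^{\lfloor j/2\rfloor}+\epsilon^{j/2}.
\end{align*}
So $\PP(E_j)$ decays faster than every geometric sequence, uniformly in $R_0$. By \eqref{round} and the Cauchy--Schwarz inequality, the time $\Theta$ to the next abort satisfies
\begin{align*}
\|\Theta\|_m&\le(2+R_0)^2\sum_{j\ge0}C_m^{j+1}\PP(E_j)^{1/(2m)}\\
&\le C_m'(2+R_0)^2.
\end{align*}
Thus the entrance time of $(q_0,\zero)$ has all moments from every initial state. This proves positive recurrence.

The aborts form a delayed renewal process whose gaps, distributed as some $\Theta'$, have all moments. The expected number of aborts in a unit interval is bounded. After the first abort, $\|\bx(t)\|$ is at most the time since the latest one. The contribution of this event to $\E_z\|\bx(t)\|^m$ is therefore at most
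\[
C\sum_{j\ge0}(j+1)^m\,\PP(\Theta'>j)<\infty.
\]
Before the first abort, $\|\bx(t)\|$ is at most $\|\bx(0)\|$ plus the time of that abort. This proves Lagrange stability and completes part (a).

\subsection{Proof of Part (b)}
Add an eighth age $Y$ that never grows and is preserved by the existing transitions. Put $\rho=1+Y$, and replace each rate $\lambda_l(\bx)$ by $\rho\lambda_l(\rho\bx)$, where $\bx$ denotes the first seven ages. The new rates are $1+Y$ and $(1+Y)+(1+Y)^2x_i$. Add two kinds of transitions of rate $1$.
\begin{itemize}
\item A \emph{restart}, from every discrete state, enters $q_0$ and sets $\bx=\zero$, preserving $Y$.
\item A \emph{clearing}, from $q_0$ to itself, sets all eight ages to zero.
\end{itemize}
Between these new transitions, $(q(t/\rho),\rho\bx(t/\rho))$ evolves as the SHS of part (a).

Suppose that the machine does not halt. Let $O_\rho$ be the fraction of $[0,\rho]$ that the SHS of part (a), started at $(q_0,\zero)$, spends in $q_0$. By the renewal-reward theorem, $\E O_\rho$ has a positive limit. Also, $\E O_\rho\ge(1-e^{-1})/\rho$. Hence $\inf_{\rho\ge1}\E O_\rho>0$. From any state of the new SHS, a restart occurs by time $1$ with probability $1-e^{-1}$. A clearing follows within one more time unit with probability at least
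\[
e^{-1}\E[1-e^{-O_\rho}]\ge\E O_\rho/(2e).
\]
Thus (S4) holds, and Lemma \ref{notions} gives uniform positive recurrence.

Suppose that the machine halts. In the SHS of part (a), the total time spent in $q_0$ from $(q_0,\zero)$ then has a finite mean $C$. Start the new SHS at $(q_0,\zero,Y)$ with $Y>B$. The expected number of restarts by time $T$ is $T$. The initial segment and each restart contribute at most $C/\rho$ to the expected time spent in $q_0$ before the first clearing. Hence
\[
\PP(\sigma_B\le T)\le C(1+T)/(1+Y).
\]
Letting $Y\to\infty$ and then $T\to\infty$ gives $\sup_z\E_z\sigma_B=\infty$ for every $B$. The new SHS is therefore uniformly positive recurrent exactly when the machine does not halt, which proves part (b).

\end{document}
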